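# Tracking Nearby and Returning Arms in Bandits Without Restarting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for non-stationary $K$-armed bandits charge every switch of the best arm the price of a restart, about $\sqrt{K\Delta}$ for a phase of $\Delta$ rounds. We show that this price can be avoided, even for significant shifts. Suppose each arm ranks all arms by closeness, in any way. A move to the $r$-th closest arm after $\Delta$ rounds has *search area* $r\Delta$. We give one parameter-free procedure whose regret against every arm sequence, under an oblivious adversary, is controlled by sums of square roots of search areas.

Two consequences follow, both up to logarithmic factors. First, after a one-time cost for discovering the arms in use, returning to an arm last used $d$ rounds ago costs $\sqrt d$, with no factor of $K$. Second, against sequences that travel total distance $P$ along a line of arms, the minimax regret is $\sqrt{(K+P)T}$, with no assumption on the rewards. On general graphs the rate is governed by volume growth. We prove matching lower bounds for both, and deduce the optimal path-length regret for adversarial Lipschitz bandits.

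## 1 Introduction

In a non-stationary bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and competes with a benchmark whose arm changes over time. If the benchmark has $S$ phases, EXP3.S tuned to $S$ has regret $\tilde O(\sqrt{SKT})$ (Auer et al., 2002). Auer et al. (2019) removed the tuning for piecewise stationary rewards.

Suk and Kpotufe (2022) asked which changes actually require renewed exploration. They count only *significant shifts*, after which no arm remains safe, and obtain dynamic regret $\tilde O(\sum_I\sqrt{K|I|})$ over the resulting phases $I$. Recently, Zhang (2026) obtained $\tilde O(\sqrt{SKT})$ for all $S$ at once, against arbitrary benchmarks.

Each of these bounds pays for exploring all $K$ arms at every change it counts. We ask how much exploration a change requires once it is significant. The new best arm may have been best a short while ago, or it may be adjacent to the old one, as when arms are prices.

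A heuristic suggests the answer. Suppose we know that one of $r$ given arms will become good within $\Delta$ rounds. Checking each at rate $\epsilon$ costs $\epsilon r\Delta$ and leaves a delay of $1/\epsilon$. The best total is of order $\sqrt{r\Delta}$.

We prove that this accounting is achievable without being told which arms to watch, or when (Theorem 1). The theorem gives the following rates, up to logarithmic factors.

| Benchmark | Paying for each restart | This paper |
|---|---|---|
| $n$ distinct arms, return times $d_1,\dots,d_S$ | $\sqrt{SKT}$ | $\sqrt{nKT}+\sum_i\sqrt{d_i}$ |
| Move-to-front ranks $w_1,\dots,w_S\le K$ | $\sqrt{SKT}$ | $\sqrt{T\sum_i w_i}$ |
| Path length $P\ge1$ on a line of arms | $\sqrt{PKT}$ | $\sqrt{(K+P)T}$ |
| Path length $1$, Lipschitz rewards on $[0,1]$ | $T^{3/4}$ | $T^{2/3}$ |

The main obstacle is that the learner never observes the benchmark. Any arm may look good for a while, and watching all such arms and their neighbors is as costly as restarting. We address this in two steps.

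1. **Exploration pays for itself.** A replay may search a larger area only after earning enough reward to cover the search. Misleading arms then do no harm. However, this removes only a $1/\mathrm{polylog}(T)$ fraction of a given baseline's regret.
2. **A fraction is enough.** We stack such procedures, each improving on the previous one, and assign rounds to them at random with geometrically increasing probabilities. Each then faces an oblivious problem, and the poor early ones are rarely played.

### 1.1 Further Discussion on Related Work

Randomly scheduled replays come from Auer et al. (2019) and Chen et al. (2019). We borrow their recursive parent–child form from Suk and Kpotufe (2022). Abbasi-Yadkori et al. (2023) independently adapted to the number of best-arm switches.

Zhang (2026) is closest in technique. That work separates the rounds of a main learner at random from those of challengers on dyadic intervals, and uses the challengers' gains to justify more exploration. We use both ideas. There, gains raise a single learning rate shared by all arms. Here they are spent near the arm and time at which they were earned. Stacking weak learners is familiar from online boosting (Beygelzimer et al., 2015) and memory-bounded prediction (Peng and Zhang, 2023).

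Benchmarks that revisit a small pool were studied under full information by Bousquet and Warmuth (2002). For bandits, Zheng et al. (2019) noted that existing methods give essentially no improvement on $\sqrt{SKT}$, and obtained improvements for sparse losses. Levy et al. (2026) study non-stationarity with heterogeneous classes of arms.

Return times and move-to-front ranks are classical in coding and data structures (Elias, 1987; Sleator and Tarjan, 1985). Our combination of recency and proximity resembles the unified bound of Iacono (2001). Path-length regret originates in online convex optimization (Zinkevich, 2003). For Lipschitz bandits on $[0,1]$, Nguyen et al. (2025) obtain dynamic regret $\tilde O(\tilde L^{1/3}T^{2/3})$ with $\tilde L$ significant shifts.

Obliviousness is necessary for our main theorem. Against adaptive adversaries, even $\sqrt{SKT}$ for all $S$ is unattainable (Marinov and Zimmert, 2021; see also Qian and Wei, 2026).

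## 2 Problem Setting

There are $K\ge2$ arms and $T\ge2$ rounds. An oblivious adversary fixes a possibly random table of rewards $Y_t(a)\in[0,1]$. At round $t$, a policy $\pi$ pulls an arm $\pi_t$ and observes only $Y_t(\pi_t)$.

A **comparator** $u$ consists of intervals $I_1<\dots<I_S$ that partition $[T]$, called **phases**, and arms $a_1,\dots,a_S$. We write $u_t=a_i$ for $t\in I_i$. The regret against $u$ is

$$\mathrm{Reg}(\pi,u)\doteq\mathbb E\sum_{t=1}^T\big(Y_t(u_t)-Y_t(\pi_t)\big).$$

**Ranks and threads.** The learner is given, for each arm $a$, an ordering of all arms that starts with $a$. Let $r(a,b)\in[K]$ be the position of $b$ in this ordering, so $r(a,a)=1$. We require no symmetry, no triangle inequality, and no relation to the rewards. If the arms have no natural geometry, any orderings will do.

For phases $i<i'$, let $\Delta(i,i')\doteq\max I_{i'}-\min I_i+1$. A **thread** is any subset of the phases, for example all phases of one arm.

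**Definition 1 (Search Cost).** The cost of a thread $\Theta$ is

$$\nu(\Theta)\doteq\max_{i_1<\dots<i_p\ \text{in}\ \Theta}\ \sum_{l=1}^{p-1}\sqrt{r(a_{i_l},a_{i_{l+1}})\,\Delta(i_l,i_{l+1})},$$

which is $0$ if $|\Theta|\le1$. The **search cost** of $u$ is

$$\mathcal C(u)\doteq\min\Big\{\sqrt{nKT}+\sum_{k=1}^n\nu(\Theta_k)\Big\},$$

where the minimum is over $n\ge1$ and partitions of the phases into threads $\Theta_1,\dots,\Theta_n$.

The first term pays for finding the threads, and the second for following them. The maximum over subsequences is needed because the adversary can hide a phase by giving all arms equal rewards during it. The learner must then bridge the gap between visible phases.

Search cost is never worse than the cost of restarting.

**Proposition 1 (Comparison with Restarts).** $\mathcal C(u)\le3\sum_i\sqrt{K|I_i|}\le3\sqrt{SKT}$.

This proposition and the corollaries below are proved in Appendix A.

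## 3 Results Overview

**Theorem 1.** Let $\pi$ be Algorithm 1, which knows only $K$, $T$ and $r$. There is a universal constant $C$ such that, for every oblivious adversary and every comparator $u$,

$$\mathrm{Reg}(\pi,u)\le C\log^{44}(T)\cdot\mathcal C(u).$$

**Remark 1.** The logarithmic factor is large, and we have not optimized it. Our improvements are in the polynomial dependence on the parameters. For comparators with no locality, the bound of Zhang (2026) has fewer logarithms. Below, $\tilde O$ hides powers of $\log T$.

We first return to the setting of Suk and Kpotufe (2022). Rewards are independent across rounds with means $\mu_t(a)$. The gaps are $\delta_t(a)=\max_b\mu_t(b)-\mu_t(a)$, and the dynamic regret is $R(\pi,T)=\mathbb E\sum_t\delta_t(\pi_t)$.

**Corollary 1 (Significant Shifts).** We have $R(\pi,T)\le\min_u\{\sum_t\delta_t(u_t)+\tilde O(\mathcal C(u))\}$. This recovers the rate $\tilde O(\sum_I\sqrt{K|I|})$ over significant phases. Moreover, $R(\pi,T)=\tilde O(\mathcal C(u))$ for every $u$ satisfying $\sum_{t\in I_i}\delta_t(a_i)\le\sqrt{|I_i|}$ for all $i$.

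Next, let $i^-$ be the last phase before $i$ that uses arm $a_i$. The **return time** is $d_i\doteq\max I_i-\max I_{i^-}$. The **move-to-front rank** $w_i$ is the number of distinct arms in phases $i^-+1,\dots,i$. If $a_i$ is new, set $d_i\doteq\max I_i$ and $w_i\doteq K$.

**Corollary 2 (Bounding by Return Times).** For any choice of $r$, if $u$ uses $n$ distinct arms, then

$$\mathrm{Reg}(\pi,u)=\tilde O\Big(\sqrt{nKT}+\sum_i\sqrt{d_i}\Big)\qquad\text{and}\qquad\mathrm{Reg}(\pi,u)=\tilde O\Big(\sqrt{T\textstyle\sum_iw_i}\Big).$$

If arm $a$ has $S_a$ phases, then $\sum_i\sqrt{d_i}\le\sum_a\sqrt{S_aT}\le\sqrt{nST}$. So small pools of arms are cheap, but the corollary does not need the pool to be small. For example, let $S\ge K^2$ and $S_a\asymp S/a^2$. All $K$ arms appear, yet the regret is $\tilde O(\sqrt{ST})$, as if there were only two.

Now let the arms be the vertices of a connected graph, ranked by graph distance. Let $v(k)$ be the largest size of a ball of radius $k$. For an integer $P\ge1$, let $\Gamma_P\doteq\max_{1\le k\le P}v(k)/k$.

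**Corollary 3 (Bounding by Path Length).** For every $P$ and every $u$ with $\sum_t\mathrm{dist}(u_t,u_{t+1})\le P$,

$$\mathrm{Reg}(\pi,u)=\tilde O\big(\sqrt{(K+\Gamma_PP)\,T}\big).$$

This is $\tilde O(\sqrt{(K+P)T})$ on a line. On a cubic grid of fixed dimension $d$, it is $\tilde O(\sqrt{(K+K^{1-1/d}P)T})$.

**Corollary 4 (Lipschitz Bandits).** Let an oblivious adversary choose functions $Y_t:[0,1]^d\to[0,1]$ that are $1$-Lipschitz in the sup norm. One policy has regret

$$\tilde O\big((1+P)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}\big)$$

against every sequence $z_1,\dots,z_T$, where $P=\sum_t\|z_{t+1}-z_t\|_\infty$ is unknown.

These exponents are optimal. To see this, concatenate $\lfloor P\rfloor+1$ hard stationary instances, for which the minimax exponent is $\frac{d+1}{d+2}$ (Kleinberg et al., 2008).

Corollaries 2 and 3 are also tight, even for learners that know the structure in advance. Part (a) below allows each arm its own time-varying return times.

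**Theorem 2 (Lower Bounds).**

**(a)** Let $2\le n\le K$. For each $a\in\{2,\dots,n\}$, let $\mathcal P_a$ be a partition of $[T]$ into intervals, and let $\mathcal P_a(t)$ be the interval containing $t$. Assume that $\sum_a1/\lfloor|\mathcal P_a(t)|^{1/2}\rfloor\le1/16$ for all $t$, and put $\Sigma\doteq\sum_a\sum_{I\in\mathcal P_a}\sqrt{|I|}$.

Consider comparators that play arm $1$ except for at most one phase of each arm $a$ inside each $I\in\mathcal P_a$. All of them satisfy $\sum_i\sqrt{d_i}\le7\Sigma$. Every policy has regret at least $\Sigma/7$ against one of them, on some reward table.

**(b)** Suppose that, for every $k$, all balls of radius $k$ have at least $\alpha v(k)$ vertices. Then every policy has regret $\Omega(\min\{T,\sqrt{(K+\alpha\Gamma_PP)T}\})$ against some comparator of path length at most $P$, on some reward table.

Thus volume growth determines the minimax regret, up to logarithms, on every vertex-transitive graph and on grids of fixed dimension. Part (b) also shows that the maximum over subsequences in Definition 1 cannot be dropped. The term $\sqrt{nKT}$ is necessary when $nK\le T$, since a comparator with $n$ arms can encode $n$ consecutive $K$-armed problems.

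## 4 Algorithm

Throughout, we set

$$\Lambda\doteq\lceil20\ln T\rceil,\qquad h\doteq\lceil\log_2T\rceil,\qquad Q\doteq\Lambda^9,\qquad\gamma\doteq1/(64\Lambda^{20}).$$

The top-level procedure stacks copies of a subroutine called Improve. At each step, Improve either names an arm or *defers* to a baseline, and then observes the reward.

> **Algorithm 1: Boost**
>
> Let $L=\lceil\gamma^{-1}\ln T\rceil$. Let $p_0,\dots,p_L$ be probabilities summing to one with $p_i\propto(1-\gamma)^{-i}$. Create independent copies $1,\dots,L$ of Improve. At each round $t$:
>
> 1. Set $b_t^0=1$. For $i\ge1$, let $b_t^i$ be the arm that copy $i$ names at its next step, or $b_t^{i-1}$ if it defers.
> 2. Draw $\lambda_t\sim p$ independently and play $b_t^{\lambda_t}$.
> 3. If $\lambda_t\ge1$, give the reward to copy $\lambda_t$ and advance it by one step. No other copy changes.

Improve chooses which arms to try by playing the following game.

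**The search game.** There are $N$ **columns**, and a **cell** is a pair $x=(s_x,a_x)\in[N]\times[K]$. In each column in turn, the searcher submits an ordered list of **requests**. Each request is a cell of that column, and repetitions are allowed.

An **environment** specifies in advance, for every cell and every list position, whether that request **passes**. The first passing request in a column, if there is one, is the column's **hit**. The searcher learns only which request is the hit. A cell is **sure** if it passes in every position.

> **Algorithm 2: Improve**
>
> Draw $m$ uniformly from $\{1,2,4,\dots,2^{\Lambda-1}\}$ and let $N=\lfloor T/m\rfloor$. If $N<K$, always defer. Otherwise run Search (Algorithm 3), where column $s$ is the block of steps $(s-1)m+1,\dots,sm$. In each block:
>
> 1. Obtain the list of requests. If it has more than $Q$ entries, defer forever.
> 2. Give each step an independent uniform label in $\{0,\dots,Q\}$.
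> 3. If the $k$-th request is for arm $a$, run a fresh copy of EXP3.P on the steps labeled $k$, with the two actions "play $a$" and "defer". Defer on all other steps.
> 4. The $k$-th request passes if the total reward under label $k$ exceeds that under label $0$ by at least $(Q+2)\sigma$, where $\sigma\doteq3\Lambda\sqrt m$.
>
> After the last block, defer.

For cells with $s_x<s_z$, define the **area** $A(x,z)\doteq r(a_x,a_z)(s_z-s_x)$. The level-$j$ neighborhood of $x$ is

$$\mathcal N_j(x)\doteq\{z:\ s_z>s_x,\ A(x,z)\le\Lambda^64^j\}.$$

> **Algorithm 3: Search and Replay**
>
> **Search.** Let $H_s$ be the number of hits before column $s$. At each cell $z$ of column $s$, start a child $\mathrm{Replay}_h(z)$ independently with probability $(\sqrt{KN}+H_s)/(KN)$.
>
> **Replay$_0(x)$.** Request $x$ in column $s_x$, and stop.
>
> **Replay$_j(x)$, for $j\ge1$.**
>
> 1. Run $\mathrm{Replay}_{j-1}(x)$. Continue only if it scores $2^{j-1}$ hits.
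> 2. *Scan.* From the next column on, start a child $\mathrm{Replay}_{j-1}(z)$ at each $z\in\mathcal N_j(x)$, independently with probability $\min\{1,\Lambda2^{-j}\}$.
> 3. Stop, together with all descendants, upon scoring $2^j$ hits in total.

A hit is scored by the call that made the request and by every call above it. Cells are ordered by column and then by arm. The list submitted by Search, or by a scan, is the concatenation of its children's lists in this order. Thus **older children have priority**.

## 5 Regret Analysis

**Preliminaries.** We condition on the reward table. We assume $T\ge\max\{K,Q\}$, since otherwise Theorem 1 follows from $\mathrm{Reg}\le T$. Note that $\Lambda\ge14$, that $e^{-\Lambda}\le T^{-20}$, and that $h+1$ and $1+\ln T$ are both at most $\Lambda/4$.

Let $\xi_i$ be a finite adapted sequence of indicators with conditional means $q_i$. Each of the bounds

$$\sum_i\xi_i\le2\sum_iq_i+\Lambda,\qquad\sum_i\xi_i\ge\frac12\sum_iq_i-\Lambda\tag{1}$$

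fails with probability at most $e^{-\Lambda}$. Indeed, $\exp\sum_i(\xi_i-2q_i)$ and $\exp\sum_i(q_i/2-\xi_i)$ are supermartingales.

### 5.1 Decomposing the Total Regret

A *partial* comparator has disjoint phases that need not cover $[T]$. Definition 1 applies to it unchanged, with empty threads allowed. The next proposition is proved in Sections 5.2–5.6.

**Proposition 2 (Weak Improvement).** Fix a reward table and a baseline $b_1,\dots,b_T\in[K]$. Let $\pi'_t$ be the arm played by Improve, which is $b_t$ when it defers. For every partial comparator $u$,

$$\mathbb E\sum_t\big(Y_t(\pi'_t)-Y_t(b_t)\big)\ \ge\ \gamma\,\mathrm{Adv}(u)-3\Lambda^2\mathcal C(u),$$

where $\mathrm{Adv}(u)\doteq\sum_i\sum_{t\in I_i}(Y_t(a_i)-Y_t(b_t))$.

*Proof of Theorem 1.* Let $R_i\doteq\mathbb E\sum_t(Y_t(u_t)-Y_t(b_t^i))$. Since $\lambda_t$ is independent of $(b_t^0,\dots,b_t^L)$,

$$\mathbb E\sum_{t:\lambda_t=i}\big(Y_t(u_t)-Y_t(b_t^{i'})\big)=p_iR_{i'}\qquad\text{for all }i,i'.\tag{2}$$

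In particular, $\mathrm{Reg}(\pi,u)=\sum_ip_iR_i$.

Fix $i\ge1$. Condition on all the $\lambda_t$ and on the internal randomness of copies $1,\dots,i-1$. Those copies observe only the rewards of their own recommendations, so the sequence $b^{i-1}$ is now fixed. Copy $i$ therefore faces a fixed table and baseline, formed by the rounds with $\lambda_t=i$. Pad this table to length $T$ with zero rewards.

Restricting $u$ to these rounds can only delete phases and decrease each $\Delta$. The resulting partial comparator thus has search cost at most $\mathcal C(u)$. Apply Proposition 2, take expectations, and use (2):

$$p_i(R_{i-1}-R_i)\ge\gamma p_iR_{i-1}-3\Lambda^2\mathcal C(u).$$

Since $(1-\gamma)p_i=p_{i-1}$, this says $p_iR_i\le p_{i-1}R_{i-1}+3\Lambda^2\mathcal C(u)$. Also $p_0R_0\le(1-\gamma)^LT\le1$. Hence

$$\mathrm{Reg}(\pi,u)\le(L+1)\big(1+3L\Lambda^2\mathcal C(u)\big),$$

and the theorem follows from $L=O(\Lambda^{21})$. ∎

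### 5.2 Testing an Arm over a Block

We use the following guarantee for EXP3.P (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.2). With two actions, at most $m$ steps and rewards in $[0,1]$, it can be tuned to have regret at most $5.15\sqrt{2m\ln(2/\delta)}$ with probability $1-\delta$. We take $\delta=2e^{-\Lambda}$, so the regret is at most $8\sqrt{\Lambda m}$.

Fix $m$ with $N\ge K$. Draw in advance all labels, and the randomness of EXP3.P for every block, position $k\le Q$ and arm. This determines which requests would pass. Give positions above $Q$ the same outcomes as position $1$. We obtain an environment that is independent of the randomness of Search.

The **gain** of a request is the sum of $Y_t(\pi'_t)-Y_t(b_t)$ over the steps with its label. An interval $B$ is **heavy** for arm $a$ if

$$\sum_{t\in B}\big(Y_t(a)-Y_t(b_t)\big)\ge\kappa\sqrt{|B|},\qquad\kappa\doteq6\Lambda^{19}.$$

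**Lemma 1.** With probability at least $1-T^{-10}$, all of the following hold.

1. Every request has gain at least $-\sigma$.
2. Every passing request has gain at least $(Q+1)\sigma$.
3. If block $s$ is heavy for $a$, then the cell $(s,a)$ is sure.

*Proof.* Fix a block $B$, a position $k\le Q$ and an arm $a$. Let $G$ be the gain, let $\hat G$ be the difference computed in step 4, and let $g=\sum_{t\in B}(Y_t(a)-Y_t(b_t))$.

The quantity $\hat G-G$ is the baseline's reward under label $k$ minus its reward under label $0$. It is a sum of $m$ independent centered terms in $[-1,1]$. By Hoeffding's inequality, except with probability $3e^{-\Lambda}$, we have $|\hat G-G|\le\sqrt{2\Lambda m}$, and the part of $g$ under label $k$ is at least $g/(Q+1)-\sqrt{2\Lambda m}$.

Combine this with the guarantee for EXP3.P and with $\sigma\ge10\sqrt{\Lambda m}$. Except with probability $5e^{-\Lambda}$,

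$$|\hat G-G|\le\sigma\qquad\text{and}\qquad G\ge\max\{0,\ g/(Q+1)\}-\sigma.$$

Claims 1 and 2 follow. If $B$ is heavy, then $g\ge2Q^2\sigma\ge(Q+1)(Q+4)\sigma$, so $\hat G\ge(Q+2)\sigma$. A union bound over at most $T^3$ triples finishes the proof. ∎

### 5.3 Bounding the Number of Requests

In Sections 5.3–5.5 we study the search game in an arbitrary fixed environment, with $K\le N\le T$. Let $H$ be the total number of hits.

**Lemma 2 (Search Pays for Itself).** With probability at least $1-T^{-10}$, every column has at most $Q$ requests, and there are at most $QH+\Lambda\sqrt{KN}$ requests in total.

*Proof.* The requests in column $s$ correspond one-to-one to the children started in that column, by Search or by a scan. Let $\mu_s$ be their expected number given the earlier columns.

The set $\mathcal N_j(x)$ has at most $\Lambda^64^j/(s-s_x)$ cells in column $s$. An active scan of $\mathrm{Replay}_j(x)$ therefore contributes to $\mu_s$ at most

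$$\frac{\Lambda^72^j}{s-s_x}\le2\Lambda^7\sum_z\frac1{s-s_z}.$$

Here $z$ ranges over the $2^{j-1}$ hits scored in its step 1, which satisfy $s_x\le s_z<s$. Each hit is scored by exactly one call at each level. Hence

$$\mu_s\le\frac{\sqrt{KN}+H_s}{N}+2h\Lambda^7\sum_{\text{hits }z:\ s_z<s}\frac1{s-s_z}.$$

Each column has at most one hit, and $2h\Lambda^7(1+\ln T)\le Q/8$. So $\mu_s\le2+Q/8$, and $\sum_s\mu_s\le\sqrt{KN}+H+QH/8$. Now apply the first bound of (1) to each column and to the total. ∎

### 5.4 Relating Replays to Threads

A **chain** is a set $Z$ of cells in distinct columns. In analogy with Definition 1, let

$$\nu(Z)\doteq\max_{z_1<\dots<z_p\ \text{in}\ Z}\ \sum_l\sqrt{A(z_l,z_{l+1})}.$$

This quantity is monotone under inclusion. It is also superadditive: if $Z'$ lies entirely before $Z''$, then $\nu(Z')+\nu(Z'')\le\nu(Z'\cup Z'')$. For a set $J$ of columns, $Z\setminus J$ denotes the cells of $Z$ outside those columns.

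The next definition describes the cells from which a replay is likely to succeed. Condition (iii) allows for columns that are taken by older children.

**Definition 2 (Good Cells).** Every cell of $Z$ is $0$-good in $Z$. For $j\ge1$, a cell $x$ is **$j$-good in $Z$** if there are $Z',Z''\subseteq Z$, with $Z'$ entirely before $Z''$, such that:

- (i) $x$ is $(j-1)$-good in $Z'$;
- (ii) $Z''\subseteq\mathcal N_j(x)$;
- (iii) for every set $J$ of fewer than $2^{j-1}$ columns, at least $2^j$ cells are $(j-1)$-good in $Z''\setminus J$.

A cell that is $j$-good in $Z$ belongs to $Z$, and is $j$-good in every larger chain.

**Lemma 3 (Most Cells Are Good).** At most $M_j+c_j\nu(Z)$ cells of $Z$ fail to be $j$-good in $Z$, where $M_j\doteq j2^{j+1}$ and $c_j\doteq j(j+1)/\Lambda^3$.

*Proof.* We use induction on $j$. The case $j=0$ is immediate.

Cut $Z$ greedily into maximal consecutive groups such that $z\in\mathcal N_j(x)$ for all $x<z$ in the same group. Every group but the last contains a cell whose area to the first cell of the next group exceeds $\Lambda^64^j$. These pairs occur as consecutive elements of one subsequence of $Z$. So there are at most $1+\nu(Z)/(\Lambda^32^j)$ groups.

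Fix a group $E$. Let $Z''$ be its shortest suffix satisfying

$$|Z''|\ge M_{j-1}+c_{j-1}\nu(Z'')+2^{j+1}-1,\tag{3}$$

or let $Z''=E$ if there is none. In both cases, minimality and monotonicity give

$$|Z''|\le M_{j-1}+c_{j-1}\nu(Z'')+2^{j+1}.$$

Let $Z'=E\setminus Z''$. If $Z'$ is nonempty, then (3) holds, and the induction hypothesis applied to $Z''\setminus J$ gives (iii). Condition (ii) holds for all $x\in Z'$ by the definition of the groups. Thus every cell that is $(j-1)$-good in $Z'$ is $j$-good in $Z$. The number of other cells in $E$ is at most

$$|Z''|+M_{j-1}+c_{j-1}\nu(Z')\le2M_{j-1}+2^{j+1}+c_{j-1}\nu(E)=M_j+c_{j-1}\nu(E).$$

Summing over the groups gives at most $M_j+(2j/\Lambda^3+c_{j-1})\nu(Z)=M_j+c_j\nu(Z)$. ∎

**Revealing children in order of age.** Consider Search, or a scan whose own stopping rule has been removed. For a cell $z$, let $\mathcal F_z$ be generated by the start decisions at earlier cells and by *all* internal randomness of the children started there.

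A child is unaffected by younger siblings, because their requests come later in every list. So $\mathcal F_z$ determines the entire runs of the older children, including their future. In particular, it determines the set $J_z$ of all columns in which they score. It also determines the probability of starting a child at $z$.

Given $\mathcal F_z$, a child started at $z$ has fresh randomness and faces a fixed environment. In that environment, nothing passes in the columns $J_z$. In other columns, positions are shifted by the number of older requests. Consequently,

$$\text{sure cells outside the columns }J_z\text{ remain sure for the child at }z.\tag{4}$$

**Lemma 4 (Good Cells Lead to Hits).** Suppose all cells of $Z$ are sure and $x$ is $j$-good in $Z$. Then $\mathrm{Replay}_j(x)$ scores $2^j$ hits by the last column of $Z$, except with probability $\epsilon_j\doteq(2^j-1)e^{-\Lambda}$.

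*Proof.* We use induction on $j$, over all environments at once. For $j=0$, the only request is sure.

Let $j\ge1$, and take $Z',Z''$ from Definition 2. Except with probability $\epsilon_{j-1}$, step 1 succeeds by the last column of $Z'$. Condition on such a run. By (ii), the scan covers $Z''$.

Remove the stopping rule of this scan, which changes nothing before success. Let $J$ be the set of columns, up to the last column of $Z''$, in which its children score. It suffices to show that $|J|\ge2^{j-1}$.

Call $z\in Z''$ *promising* if it is $(j-1)$-good in $Z''\setminus J_z$. This property is determined by $\mathcal F_z$. We exclude two events.

- There are at least $2^j$ promising cells, and no child is started at any of the first $2^j$. This has probability at most $(1-\min\{1,\Lambda2^{-j}\})^{2^j}\le e^{-\Lambda}$.
- The first child started at a promising cell fails to score $2^{j-1}$ hits by the last column of $Z''$. By (4) and induction, this has probability at most $\epsilon_{j-1}$.

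Suppose neither event occurs and $|J|<2^{j-1}$. We have $Z''\setminus J\subseteq Z''\setminus J_z$ for every $z$, so (iii) gives at least $2^j$ promising cells. A child is then started at one of them, and the first such child scores $2^{j-1}$ hits in time. This contradicts $|J|<2^{j-1}$.

The total failure probability is at most $2\epsilon_{j-1}+e^{-\Lambda}=\epsilon_j$. ∎

### 5.5 Finding an Unknown Number of Threads

**Proposition 3.** Let $Z_1,\dots,Z_n$ be chains of sure cells that occupy disjoint sets of columns. Let $\phi\doteq\sum_k(|Z_k|-\nu(Z_k)/\Lambda)$. With probability at least $1-T^{-10}$,

$$H\ge\frac{\phi}{8\Lambda}-2\Lambda\sqrt{nKN}.$$

*Proof.* Put $w=\phi/(2\Lambda)$. We may assume $w>8\Lambda\sqrt{nKN}$, since otherwise the right side is not positive. We will show that $H\ge w/4$.

Since $\phi\le N$, we have $n<N$. So there is an integer $0\le j\le h$ with $2^j\le\sqrt{KN/n}<2^{j+1}$. For this $j$, we have $c_j\le1/\Lambda$ and $nM_j\le\frac\Lambda2\sqrt{nKN}\le w/4$.

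*Windows.* For an interval $W$ of columns, define $\phi(W)$ in the same way as $\phi$, using the restricted chains $Z_k\cap W$. This function is subadditive over adjacent intervals, and adding one column increases it by at most one.

From left to right, repeatedly cut off the shortest window with $\phi(W)\ge w$. Each such window has $\phi(W)\le w+1$, and the remainder has value below $w$. Since $\phi=2\Lambda w$, we obtain at least $\Lambda$ windows. Keep the first $\Lambda$.

*A likely event.* Call $z\in Z_k\cap W$ *promising* if it is $j$-good in $(Z_k\cap W)\setminus J_z$. Again, this is determined by $\mathcal F_z$. Note that $\mathrm{Replay}_h(z)$ begins by running $\mathrm{Replay}_j(z)$. By (4), Lemma 4 and (1), the following both hold except with probability $(T^2+\Lambda)e^{-\Lambda}\le T^{-10}$.

- Every child that Search starts at a promising cell scores at least $2^j$ hits within that cell's window.
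- In each window, the number of these children is at least half the sum of the start probabilities of the promising cells, minus $\Lambda$.

*Doubling.* Suppose that this event holds and $H<w/4$. Let $J$ be the set of all columns with a hit, so that $J_z\subseteq J$ for every $z$. Lemma 3, applied to the chains $(Z_k\cap W)\setminus J$, shows that each window contains at least $w-H-nM_j\ge w/2$ promising cells.

Let $F\ge\sqrt{KN}$ be the value of $\sqrt{KN}+H_s$ at the start of a window. All start probabilities in this window are at least $F/(KN)$. So the number of children started at its promising cells is at least

$$\frac{wF}{4KN}-\Lambda\ge\frac{wF}{8KN}.$$

Each scores at least $2^j\ge\frac12\sqrt{KN/n}$ hits. The window therefore contains at least $wF/(16\sqrt{nKN})\ge F$ hits.

Thus $F$ doubles in each of the $\Lambda$ windows. This gives $H\ge2^\Lambda-1>N$, which is impossible. ∎

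### 5.6 Summing the Gain over Scales

*Proof of Proposition 2.* Write $\mathcal C=\mathcal C(u)$, and fix threads $\Theta_1,\dots,\Theta_n$ attaining it. The first phase of a thread has length at most $T$. Any other phase $i$ has length at most $\Delta(i',i)$, where $i'$ is its predecessor in the thread. Hence $\sum_i\sqrt{|I_i|}\le\mathcal C$.

*Splitting the phases.* Partition each phase $I_i$ into maximal dyadic blocks. At most two blocks have any given length, so the square roots of their lengths sum to at most $7\sqrt{|I_i|}$. Then repeatedly halve every block that is heavy for $a_i$. This terminates because a single step is never heavy.

Over all phases, let $U$ be the sum of $\sqrt{|B|}$ over the blocks that were halved. Let $U'$ be the same sum over the final blocks. No final block is heavy, and each is either an initial block or one half of a halved block. Therefore

$$\mathrm{Adv}(u)\le\kappa U',\qquad U'\le7\mathcal C+2U.\tag{5}$$

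*Chains at each scale.* For each dyadic $m\le T$, let $Z_{m,k}$ consist of the cells $(s,a_i)$ such that $i\in\Theta_k$ and the $s$-th block of length $m$ was halved in phase $i$. For fixed $m$, these chains occupy disjoint sets of columns. Also $\sum_m\sqrt m\sum_k|Z_{m,k}|=U$. We claim that

$$\sqrt m\sum_k\nu(Z_{m,k})\le U'+\sum_k\nu(\Theta_k)\le8\mathcal C+2U.\tag{6}$$

To prove this, choose a subsequence of each chain and consider its consecutive pairs $x<z$.

- If $x$ and $z$ come from the same phase, their rank is $1$. Then $mA(x,z)$ is the length of the interval from the end of $x$'s block to the end of $z$'s block. These intervals are disjoint unions of final blocks, so such pairs contribute at most $U'$ in total.
- If they come from phases $i<i'$, then $mA(x,z)\le r(a_i,a_{i'})\Delta(i,i')$. The phases visited form an increasing sequence in $\Theta_k$, so such pairs contribute at most $\nu(\Theta_k)$.

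This proves (6). Let $\phi_m=\sum_k(|Z_{m,k}|-\nu(Z_{m,k})/\Lambda)$. There are at most $\Lambda/4$ scales $m\le T$. By (6) and then (5),

$$\sum_m\sqrt m\,\phi_m\ge\frac U2-2\mathcal C\ge\frac{\mathrm{Adv}(u)}{4\kappa}-4\mathcal C.\tag{7}$$

*The gain at one scale.* Let $G$ be the total gain of Improve over the baseline, and condition on a scale $m$ with $N\ge K$. On the event of Lemma 1, all cells of the chains $Z_{m,k}$ are sure. So the conclusions of Lemma 1, Lemma 2 and Proposition 3 hold together with probability at least $1-3T^{-10}$.

In that case no list has more than $Q$ entries, and Improve carries out Search exactly. Each hit gains at least $(Q+1)\sigma$, and each other request loses at most $\sigma$. Hence

$$G\ge(Q+1)\sigma H-\sigma\big(QH+\Lambda\sqrt{KN}\big)\ge\tfrac38\sqrt m\,\phi_m-9\Lambda^2\sqrt{nKT}.$$

Since $|G|\le T$ always, it follows that

$$\mathbb E[G\mid m]\ge\tfrac38\sqrt m\,\phi_m-10\Lambda^2\mathcal C.$$

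This inequality also holds when $m\le T$ and $N<K$, because then $G=0$ and $\sqrt m\,\phi_m\le\sqrt m\,N\le\sqrt{KT}$. For $m>T$ the gain is zero.

Each scale has probability $1/\Lambda$. Averaging and using (7), we obtain

$$\mathbb EG\ge\frac3{8\Lambda}\Big(\frac{\mathrm{Adv}(u)}{4\kappa}-4\mathcal C\Big)-\frac52\Lambda^2\mathcal C\ge\gamma\,\mathrm{Adv}(u)-3\Lambda^2\mathcal C.\qquad∎$$

This completes the proof of Theorem 1.

## 6 Conclusion

A significant shift requires finding a new arm, but it need not require exploring all arms again. The cost is governed by the area, in arms and time, that separates the new arm from an earlier good one. One procedure attains this cost for all comparators, and the resulting return-time and path-length rates are optimal up to logarithms.

Two questions remain open. The first is whether a procedure with small logarithmic factors exists. The second is when the rankings $r$ can be learned from the rewards.

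## Appendix A Proofs of Proposition 1 and the Corollaries

For any subsequence of phases, each round lies in at most two of the intervals measured by the terms $\Delta(i_l,i_{l+1})$. Writing $r_l=r(a_{i_l},a_{i_{l+1}})$, the Cauchy–Schwarz inequality gives

$$\sum_l\sqrt{r_l\,\Delta(i_l,i_{l+1})}\le\sqrt{2T\textstyle\sum_lr_l}.\tag{8}$$

**Proposition 1.** Use one thread. We have $r\le K$ and $\sqrt{\Delta(i,i')}\le\sum_{k=i}^{i'}\sqrt{|I_k|}$. Each phase is counted at most twice along a subsequence, so $\nu\le2\sum_i\sqrt{K|I_i|}$. Also $\sqrt{KT}\le\sum_i\sqrt{K|I_i|}$. The second inequality is Cauchy–Schwarz. ∎

**Corollary 1.** The first claim follows from the identity $R(\pi,T)=\sum_t\delta_t(u_t)+\mathrm{Reg}(\pi,u)$.

By its definition in Suk and Kpotufe (2022), every significant phase $I$ has an arm with total gap at most $\sqrt{K|I|}$ on $I$. Take these phases and arms as $u$, and apply Proposition 1. The last claim follows from $\sum_i\sqrt{|I_i|}\le\mathcal C(u)$, shown in Section 5.6. ∎

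**Corollary 2.** Use one thread per arm, so all ranks equal $1$. Within a thread, $\Delta(i,i')$ is at most the sum of the return times of its phases from $i$ to $i'$ inclusive. Hence $\mathcal C(u)\le\sqrt{nKT}+2\sum_i\sqrt{d_i}$.

For the second bound, fix a round $t$. Consider the phases $i$ whose *return interval* $(\max I_i-d_i,\ \max I_i]$ contains $t$. They have distinct arms, and the $k$-th of them in time order has $w_i\ge k$. Summing over $t$ gives $\sum_id_i/w_i\le T(1+\ln K)$. By Cauchy–Schwarz,

$$\sum_i\sqrt{d_i}\le\sqrt{T(1+\ln K)\textstyle\sum_iw_i}.$$

Finally, $nK\le\sum_iw_i$, and the claim is trivial if $K>T$. ∎

**Corollary 3.** Use maximal phases and one thread. Between consecutive phases of a subsequence, the comparator travels some distance $k_l\ge1$, and $\sum_lk_l\le P$. Thus $r_l\le v(k_l)\le\Gamma_Pk_l$. By (8), $\nu\le\sqrt{2\Gamma_PPT}$. ∎

**Corollary 4.** For each power of two $k\le T^{1/(d+2)}$, form the grid of centers of the $k^d$ subcubes of side $1/k$. Let the arms be the disjoint union of these grids, so $K\le2T^{d/(d+2)}$. (If there is only one arm, the bound is trivial.) Each arm ranks its own grid first, in order of distance. Run Algorithm 1.

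Given the sequence $(z_t)$, let $k$ be the largest power of two not exceeding $(T/(1+P))^{1/(d+2)}$. It exists because $P\le T-1$. Define $u$ on this grid as follows. Start at a point nearest to $z_1$, and move to a point nearest to $z_t$ whenever the current point is farther than $1/k$ from $z_t$. This loses at most $T/k$ in reward.

Use one thread. Between the starts of consecutive phases of a subsequence, $(z_t)$ travels some distance $\ell_l\ge1/(2k)$, and $\sum_l\ell_l\le P$. The two grid points are within $\ell_l+1/k\le3\ell_l$ of each other. Hence

$$r_l\le\min\{k,\ 6k\ell_l+1\}^d\le8k^d\ell_l.$$

By (8), the regret is at most $T/k+\tilde O(\sqrt{KT}+\sqrt{k^dPT})$. This is the stated rate. ∎

## Appendix B Proof of Theorem 2

In both parts we draw a random reward table and bound the expected regret from below. Averaging then gives a fixed table and comparator.

**Part (a).** *The return times.* Each $I\in\mathcal P_a$ meets at most two return intervals of arm $a$. So the phases of arms $a\ge2$ contribute at most $2\Sigma$ to $\sum_i\sqrt{d_i}$.

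Take the phases of arm $1$ to be maximal. Its return intervals are disjoint unions of phases, so it contributes at most $\sum_i\sqrt{|I_i|}$. The phases of other arms account for at most $2\Sigma$ of this sum. A phase of arm $1$ either ends at $T$ or lies in the return interval of the next phase. These phases therefore account for at most $\sqrt T+2\Sigma\le3\Sigma$. The total is at most $7\Sigma$.

*The table.* Arm $1$ always pays $1/2$. For each $a\ge2$ and $I\in\mathcal P_a$, let $k_I=\lfloor\sqrt{|I|}\rfloor\ge16$. Place $k_I$ disjoint slots of length $k_I$ in $I$, and choose one uniformly and independently. Arm $a$ pays $1$ in its chosen slots. All other rewards are $0$. We measure gains relative to arm $1$.

*The comparator.* Keep a chosen slot if neither of its endpoints lies in another chosen slot. The kept slots are disjoint. By assumption, each chosen slot is kept with probability at least $7/8$. The comparator that plays the kept slots, and arm $1$ elsewhere, has expected gain at least $\frac7{16}\sum k_I$.

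*The learner.* Fix $a$ and $I$, and condition on the learner's randomness and all other chosen slots. Run the learner with the rewards of $a$ on $I$ set to zero. List in time order the slots of $I$ in which it pulls $a$.

If the chosen slot is not on this list, the learner gains nothing from $a$ on $I$. If it is the $i$-th on the list, the learner first wastes at least $i-1$ pulls, and so gains at most $(k_I-i+1)/2$. Its expected gain from $a$ on $I$ is therefore at most $(k_I+1)/4\le\frac{17}{64}k_I$.

The expected regret is at least $\frac{11}{64}\sum k_I\ge\frac{11}{64}\cdot\frac{16}{17}\,\Sigma\ge\Sigma/7$.

**Part (b).** We use Theorem 5.1 of Auer et al. (2002). For $q\ge2$ arms and $\tau$ rounds, it gives a distribution over reward tables on which every policy has expected regret at least $\frac1{20}\min\{\sqrt{q\tau},\tau\}$ to the best arm in hindsight. Taking $q=K$ and $\tau=T$ gives the lower bound $\Omega(\min\{T,\sqrt{KT}\})$.

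For the other term, let $k$ attain $\Gamma_P$. Form $M=\min\{T,\lfloor P/k\rfloor\}$ stages of length $\lfloor T/M\rfloor$, and give any remaining rounds zero reward. In each stage, place a fresh hard instance on the ball of radius $k$ around the previous stage's best arm. The first center is arbitrary, and arms outside the ball pay zero. This table does not depend on the learner, and its sequence of best arms has path length at most $P$.

Condition on the earlier stages. Each ball has at least $\max\{2,\alpha v(k)\}$ arms, and pulls outside it give neither reward nor information. So the cited bound applies in every stage.

If $M=T$, the total regret is $\Omega(T)$. Otherwise $M\ge P/(2k)$, and the total is

$$\Omega\big(\min\{T,\sqrt{\alpha v(k)MT}\}\big)=\Omega\big(\min\{T,\sqrt{\alpha\Gamma_PPT}\}\big).$$

Taking the larger of the two lower bounds proves the claim. ∎
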